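# Causal Inversion and Identification of Nonlinear Low Rank Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary processes generated from an $m$-dimensional noise by a nonlinear system of possibly infinite order. The system is assumed Lipschitz with summable constants, and smooth and nondegenerate in the current noise. It need not be stable. We show that, after a generic memoryless perturbation of the output equation, $m+1$ outputs determine causally and almost surely the variables on which the perturbation acts. In particular, generic tall nonlinear moving averages in this class are minimum phase. The number $m+1$ cannot be lowered.

Suppose further that a bounded noise with bounded conditional density enters through a known nondegenerate analytic or semialgebraic channel with finitely many parameters. Then almost every polynomial output map of sufficiently high degree works for all dynamics at once. If this map is known, an ergodic hidden process can be recovered without knowing its dynamics, and we give a finite-sample bound for inaccurate measurements.

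## 1. Introduction

A large collection of time series is often driven by a small number $m$ of noise sources. In the linear theory this is expressed by a tall transfer function,

$$
y(t)=\begin{bmatrix}y_1(t)\\ y_2(t)\end{bmatrix}=\begin{bmatrix}W_1(z)\\ W_2(z)\end{bmatrix}e(t),\qquad \dim y_1=\dim e=m. \tag{1}
$$

Prediction and identification depend on whether the past of the measured signals determines the past of $e$, that is, on the minimum phase property.

Cao, Picci and Lindquist [1] base identification on the deterministic relation $y_2=W_2W_1^{-1}y_1$. They point out that the square block $W_1$ need not be minimum phase even when the whole model is. This can happen for every choice of $y_1$ [2]. On the other hand, Anderson and Deistler [3] proved that a generic tall rational transfer function has no zeros, so one additional output generically removes the difficulty. This fact underlies the one-sided theory of dynamic factor models [4]. A recent nonrational extension [5] takes a minimum phase condition as an assumption.

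In this paper we ask whether one additional output still suffices for nonlinear systems with infinite memory.

The closest nonlinear results are embedding theorems. Takens' theorem [6] and its prevalent and almost sure versions [7], [8] concern deterministic dynamics on sets of finite dimension. The stochastic version in [9] reconstructs the state for a given noise sequence, and [10] treats noisy finite-dimensional systems with multivariate measurements. Mean dimension theory [11] covers infinite-dimensional systems, but it uses merely continuous output maps, the entire future of the output, and more than twice as many outputs as the mean dimension. Analog compression [12], [13] attains dimension bounds with block encoders.

Delay embedding arguments compare the number of unknowns with the number of equations in a finite window. With infinite memory, every window involves infinitely many unknowns. We use entropy instead and obtain three results.

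1. For smooth Lipschitz models with summable memory, every nondegenerate output obeys a deterministic relation with its own past (Theorem 3).
2. For the same models, $m+1$ generic outputs causally determine a nondegenerate hidden variable (Theorem 6). This is the main result. No rate of decay of the memory is required.
3. If bounded noise enters through a known finite-parameter channel (Definition 9) and the output map is a known generic polynomial, any good predictor of the output can be converted into an accurate estimator of the hidden variable. This gives identification with unknown dynamics (Theorems 10 and 11).

To the best of our knowledge these results are new. The mechanism is simple. At resolution $\delta$, the output produces at most $m\log(1/\delta)+O(1)$ bits per step. The current noise already accounts for all but $O(1)$ of them. An observer can therefore hesitate among only boundedly many $m$-dimensional surfaces for the next output. In dimension $m+1$ such surfaces generically do not overlap, and the next output resolves the ambiguity.

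Section 2 introduces the models and the deterministic relation. Section 3 converts predictors into estimators. Section 4 proves the main theorem, and Section 5 treats identification. Examples, including two that show the limits of the results, are in Section 6, and conclusions are in Section 7.

*Notation.* We write $|\cdot|$ for the maximum norm and $\log$ for the logarithm to base 2. For $0<\delta\le1$, we set $[u]_\delta=\delta\lfloor u/\delta\rfloor$ componentwise. Shannon entropy is denoted by $\mathsf H$, and the standard facts about it can be found in [14]. The completed $\sigma$-field generated by $y(s)$, $s\le t$, is $\mathcal Y_t$. Constants $C$ may change from line to line and never depend on $\delta$.

## 2. Nonlinear models of low rank processes

**Definition 1.** A *model with $m\ge1$ noise sources* is a strictly stationary integrable vector process $\zeta(t)=(e(t),w(t))$, with $e(t)\in\mathbb R^m$, such that

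$$
w(t)=f\big(e(t);\zeta(t-1),\zeta(t-2),\dots\big). \tag{2}
$$

The measurable map $f$ must satisfy the following for all pasts $\xi,\xi'$ in a set of probability one.

- **(L)** $|f(e;\xi)-f(e';\xi')|\le a_0|e-e'|+\sum_{k\ge1}a_k|\xi_k-\xi'_k|$, where $\sum_k a_k<\infty$.
- **(S)** The map $e\mapsto f(e;\xi)$ is $C^\infty$ on $\mathbb R^m$.

Let $\mathcal F_t$ be the natural filtration of $\zeta$. An adapted process $x$ is *nondegenerate* if, for some constant $C_0$,

$$
\mathbb P\big(|x(t)-u|\le r\mid\mathcal F_{t-1}\big)\le C_0r^m\qquad\text{for all }u\text{ and }r>0. \tag{3}
$$

The sum in (L) may be arbitrarily large, so unstable and chaotic recursions are allowed. For the linear model (1) with independent noise of bounded density, (3) holds when $W(\infty)$ has full column rank.

Let $x(t)\in\mathbb R^d$ and $v(t)\in\mathbb R^p$ be subvectors of $w(t)$. We consider outputs

$$
y(t)=v(t)+h(x(t)), \tag{4}
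$$

where $h$ is smooth and $Dh$ has at most polynomial growth. For $v=0$, the map $h$ is a sensor applied to a hidden process $x$. For $x=e$, it modifies the direct feedthrough term of a given system with output $v$.

**Lemma 2.** *The process $c(t)=[y(t)]_\delta$ has finite marginal entropy, and*

$$
\mathsf H\big(c(0)\mid c(-1),c(-2),\dots\big)\le m\log(1/\delta)+C. \tag{5}
$$

*The constant depends only on the model and the growth bound on $Dh$. Condition (S) is not needed.*

*Proof.* By integrability, $[\zeta(0)]_\delta$ has finite entropy, and

$$
\mathsf H([e(0)]_\delta)\le \mathsf H([e(0)]_1)+m\log(2+1/\delta).
$$

Given $[e(0)]_\delta$ and the strict past of $[\zeta]_\delta$, condition (L) confines $w(0)$ to a set of diameter at most $\delta\sum_k a_k$. This leaves a bounded number of values for $[w(0)]_\delta$. Hence the entropy rate of $[\zeta]_\delta$ is at most $m\log(1/\delta)+C$.

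Given $[\zeta(t)]_\delta$, the variable $c(t)$ takes at most $C(1+|[x(t)]_\delta|)^C$ values, so $\mathsf H(c(t)\mid[\zeta(t)]_\delta)\le C$. The entropy rate of $c$, which is the left side of (5), thus exceeds that of $[\zeta]_\delta$ by at most a constant. $\square$

For Gaussian processes, the coefficient of $\log(1/\delta)$ in the entropy rate is the average rank of the spectral density [15]. What matters below is that the remainder in (5) is bounded.

Call a smooth image of $\mathbb R^m$ a *surface*. Given $\mathcal F_{-1}$, the output $y(0)$ lies on a surface. A similar statement holds given only the past of $y$.

**Theorem 3.** *Suppose that $y$ is nondegenerate. Let $\nu$ and $\lambda$ be the conditional laws of $y(0)$ given $\mathcal F_{-1}$ and $\mathcal Y_{-1}$, respectively. Almost surely, $\nu\ll\lambda$ and $\lambda$ is carried by countably many surfaces.*

*Proof.* Nondegeneracy gives $\mathsf H(c(0)\mid\mathcal F_{-1})\ge m\log(1/\delta)-C$. By Lemma 2,

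$$
\mathsf H(c(0)\mid\mathcal Y_{-1})-\mathsf H(c(0)\mid\mathcal F_{-1})\le C.
$$

The left side is the expected relative entropy of $\nu$ with respect to $\lambda$ on the partition into $\delta$-cubes. Along $\delta=2^{-k}$ it increases to the expected relative entropy of the measures themselves. This limit is finite, so $\nu\ll\lambda$ almost surely.

Now condition on $\mathcal Y_{-1}$, and choose a countable union $V$ of surfaces with maximal $\lambda$-measure. Every surface $S$ satisfies $\lambda(S\setminus V)=0$. Since $\nu$ is carried by a surface and $\nu\ll\lambda$, we get $\nu(V)=1$. Averaging gives $\lambda(V)=1$. $\square$

For a partitioned process, this already produces an explicit additional output.

**Corollary 4.** *Let $x=(x_1,x_2)$, where $x_1(t)\in\mathbb R^m$ has a uniformly bounded density given $\mathcal F_{t-1}$, and $x_2(t)\in\mathbb R^{d-m}$ is $\mathcal F_{t-1}$-measurable. Put*

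$$
y(t)=\Big(x_1(t),\ \sum_{k=1}^{d-m}x_{2,k}(t)\,x_{1,1}(t)^{k-1}\Big). \tag{6}
$$

*Then $x(t)$ is $\mathcal Y_t$-measurable.*

*Proof.* For $b\in\mathbb R^{d-m}$, let $G_b$ be the graph of $u\mapsto\sum_k b_ku_1^{k-1}$ over $\mathbb R^m$. The first $m$ coordinates have a density under $\lambda$, so distinct graphs meet in $\lambda$-null sets. Hence only countably many graphs have positive $\lambda$-measure, and almost surely $y(0)$ lies on at most one of them.

By Theorem 3, $G_{x_2(0)}$ has positive $\lambda$-measure. Thus $x_2(0)$ is the unique $b$ with $\lambda(G_b)>0$ and $y(0)\in G_b$. This choice is measurable in $(\lambda,y(0))$ by the Lusin–Novikov selection theorem. Stationarity gives the claim for all $t$. $\square$

After a constant change of coordinates, the corollary applies to every stable rational model (1) with $W(\infty)$ of full column rank and integrable i.i.d. noise of bounded density, wherever the zeros of its blocks lie.

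## 3. From prediction to reconstruction

We need a version of this argument at finite resolution. It is a form of list decoding, in the spirit of the reconstruction of several curves from mixed data [16].

Fix $\delta$, the grid $\Gamma=\delta\mathbb Z^p$, and a family $\mathcal S$ of compact subsets of $\mathbb R^d\times\mathbb R^p$. A *prediction* is a probability vector $q$ on $\Gamma$. Its *excess loss* at $c\in\Gamma$ is

$$
\ell=\log\frac1{q(c)}-m\log\frac1\delta .
$$

**Lemma 5.** *There is a Borel map $D(q,c)\in\mathbb R^d$, depending only on $m$, $\delta$ and $\mathcal S$, with the following property. Fix $q$, and let $(x,y,c)$ be random with $c\in\Gamma$ and $|c-y|\le\delta$. Suppose that, for some $\kappa,b>0$,*

$$
\mathbb P(c\in B)\le\kappa\,(\delta^m\#B)^b\qquad\text{for all finite }B\subset\Gamma. \tag{7}
$$

*Then $\mathbb E\ell^-\le2\kappa/b$. Moreover, for $S\in\mathcal S$, $r>0$ and integers $i\ge1$,*

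$$
\mathbb P\big((x,y)\in S,\ |D(q,c)-x|\ge r\big)\le\mathbb P(\ell>i)+\kappa2^{-bi}+4^{i+1}\beta(r), \tag{8}
$$

*where*

$$
\beta(r)=\sup_{S'\in\mathcal S}\mathbb P\big((x,y)\in S,\ \exists(x',y')\in S':\ |x-x'|\ge r,\ |y-y'|\le2\delta\big).
$$

*Proof.* At most $2^{-s}\delta^{-m}$ grid points have $q(c)>2^s\delta^m$. By (7), $\mathbb P(\ell<-s)\le\kappa2^{-bs}$. Integration over $s>0$ gives the first claim.

Say that $S'$ *covers* $c$ if $|y'-c|\le\delta$ for some $(x',y')\in S'$. The set

$$
A_i=\{c:\ q(c)\ge2^{-i}\delta^m\}
$$

has at most $2^i\delta^{-m}$ elements. Build a list of level $i$ as follows. As long as some member of $\mathcal S$ covers at least $2^{-i}\delta^{-m}$ points of $A_i$ not yet covered by the list, append it. The list ends with at most $4^i$ members.

Given $c$, find the first level $i$ at which $c\in A_i$ and a member $S'$ of the list covers $c$. Let $D(q,c)=x'$ for a point $(x',y')\in S'$ with $|y'-c|\le\delta$. If there is no such level, put $D(q,c)=0$. All choices are indexed by the countably many triples $(i,A_i,c)$, so $D$ is Borel.

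Suppose $(x,y)\in S$ and $\ell\le i$. Then $c\in A_i$, and $S$ covers $c$. By the stopping rule, fewer than $2^{-i}\delta^{-m}$ such points are missed by the list of level $i$. By (7), they have probability at most $\kappa2^{-bi}$.

In the remaining case, $D(q,c)$ comes from one of fewer than $4^{i+1}$ sets in the first $i$ lists, and $|y-y'|\le2\delta$. These sets depend only on $q$. Each produces an error of at least $r$ with probability at most $\beta(r)$. $\square$

## 4. Generic tall models are causally invertible

Let $\mathcal V$ be the Fréchet space of smooth maps $h:\mathbb R^d\to\mathbb R^p$ whose derivatives of every positive order are bounded. Its seminorms are $|h(0)|$ and $\sup|D^kh|$, $k\ge1$. Following [17], a Borel subset of $\mathcal V$ is *prevalent* if there is a random $g\in\mathcal V$ with compactly supported law such that, for every $h_0\in\mathcal V$, the map $h_0+g$ belongs to the set almost surely.

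**Theorem 6.** *Consider a model with $m$ noise sources and the output (4). If $x$ is nondegenerate and $p\ge m+1$, then the maps $h\in\mathcal V$ for which $x(t)$ is $\mathcal Y_t$-measurable form a prevalent and dense $G_\delta$ set.*

The proof occupies the next three subsections.

### 4.1 The random perturbation

Write $\phi=f(\,\cdot\,;\zeta(-1),\zeta(-2),\dots)$. This is an $\mathcal F_{-1}$-measurable smooth map, and $w(0)=\phi(e(0))$.

For every $j\ge2$, choose a compact cube $Q_j\subset\mathbb R^m$ and numbers $M_{j,0},M_{j,1},\dots$ such that

$$
\mathbb P\big(e(0)\in Q_j,\ \phi|_{Q_j}\in\mathcal K_j\big)\ge1-1/j, \tag{9}
$$

where

$$
\mathcal K_j=\{\psi\in C^\infty(Q_j):\ \|\psi\|_{C^k}\le M_{j,k}\text{ for all }k\ge0\}.
$$

This is possible because each of the countably many norms of $\phi|_{Q_j}$ is finite almost surely. The set $\mathcal K_j$ is compact.

We use the Kolmogorov–Tikhomirov bound [18]: a bounded subset of $C^k$ on an $m$-dimensional cube has a $\delta$-net, in the supremum norm, of log-cardinality $O(\delta^{-m/k})$. Take $k>mj$, and put

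$$
N=\lceil\delta^{-1/j}\rceil,\qquad s=N^{-3}.
$$

For small $\delta$, the net has at most $2^N$ members. Discretizing $Q_j$ as well, we obtain a constant $C_j$ for which the following holds.

**(P)** There are at most $2^N$ finite sets $Z$, each with at most $C_j\delta^{-m}$ points, such that every $\psi(Q_j)$, $\psi\in\mathcal K_j$, lies within distance $2\delta$ of one of them.

Fix $\delta_j\le2^{-j}$, with the corresponding $N_j$ and $s_j$, so small that (P) holds and

$$
N_j\ge8j,\qquad 2s_j+2\delta_j<1/j,\qquad 4^{6j}C_j\delta_j^{1/2}\le1/j. \tag{10}
$$

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one for $|x|\le1/2$ and to zero for $|x|\ge1$. Define

$$
g(x)=Ax+\sum_{j\ge2}\delta_j^{1/(2p)}\sum_{\substack{a\in\mathbb Z^d\\ |a|\le M_{j,0}/s_j+1}}\eta_{j,a}\,\chi(x/s_j-a). \tag{11}
$$

All entries of $A\in\mathbb R^{p\times d}$ and $\eta_{j,a}\in\mathbb R^p$ are independent, uniform on $[-1,1]$, and independent of the model.

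The derivatives of order $k$ of the $j$th layer are $O(\delta_j^{1/(2p)-3k/j})$, with a constant independent of $j$. These bounds are summable in $j$. Thus $g$ is a continuous $\mathcal V$-valued function of its coefficients, its law has compact support, and $Dg$ has a deterministic bound.

### 4.2 Absence of overlaps

Fix $h_0\in\mathcal V$. Put $h=h_0+g$ and $Y(w)=v+h(x)$. For $\psi\in\mathcal K_j$, let $E_j(\psi)$ be the set of $w$ with $|x|\le M_{j,0}$ for which some $w'\in\psi(Q_j)$ satisfies

$$
|x-x'|\ge1/j,\qquad |Y(w)-Y(w')|\le2\delta_j.
$$

For a probability measure $\mu$, set $\beta_j=\sup_{\psi\in\mathcal K_j}\mu(E_j(\psi))$. The defining conditions are closed and $\mathcal K_j\times Q_j$ is compact, so $\beta_j$ is upper semicontinuous in $(h,\mu)$, and hence measurable.

The next proof adapts the covering method of [7]. We apply it to independent samples from one conditional law, rather than to a segment of a trajectory.

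**Lemma 7.** *As $j\to\infty$, we have $\mathbb E_g\beta_j\to0$, uniformly over all $\mu$ such that $\mu(|x-u|\le r)\le C_0r^m$ for all $u$ and $r$.*

*Proof.* Drop the index from $\delta_j,N_j,s_j$. Draw independent points $w_1,\dots,w_N$ from $\mu$, independently of $g$. Let $\mathcal B$ be the event that some $E_j(\psi)$ contains at least $N/(2j)$ of them.

If $\beta_j>1/j$, Chebyshev's inequality and $N\ge8j$ give $\mathbb P(\mathcal B\mid g)\ge1/2$. Therefore

$$
\mathbb E_g\beta_j\le1/j+2\,\mathbb P(\mathcal B). \tag{12}
$$

Two of the points $x_i$ lie within distance $4s$ with probability at most $N^2C_0(4s)^m\le4^mC_0/N$. Fix a sample for which this does not happen. For each $i$ with $|x_i|\le M_{j,0}$, select a bump $\chi_i$ of the $j$th layer of (11) with $\chi_i(x_i)=1$. It vanishes at distance $2s$ or more from $x_i$, so the selected bumps have disjoint supports.

Suppose that $\mathcal B$ occurs. By (P), there is a set $Z$ such that, for at least $N/(2j)$ indices $i$, some $w_i'\in Z$ satisfies

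$$
|Y(w_i)-Y(w'_i)|\le C\delta \tag{13}
$$

and $|x_i-x'_i|\ge1/j-2\delta>2s$. Here $C$ depends on $h_0$ but not on $j$. In particular, $\chi_i(x'_i)=0$.

On these indices, draw an edge from $i$ to $k$ when $\chi_k(x_i')\ne0$. Each vertex has at most one outgoing edge. Every subgraph therefore has a vertex of degree at most two, and the graph is 3-colourable. Hence there is a set $I$ of $n=\lceil N/(6j)\rceil$ indices satisfying (13) and

$$
\chi_k(x'_i)=0\qquad\text{for all }i,k\in I. \tag{14}
$$

Now fix $Z$, $I$ and points $(w'_i)_{i\in I}$ satisfying (14). Condition on all coefficients of $g$ except those of the bumps $\chi_i$, $i\in I$. Each difference in (13) is then a constant plus $\delta^{1/(2p)}$ times its own independent uniform vector. The $n$ inequalities hold together with probability at most $(C\delta^{p-1/2})^n$.

There are at most $4^N(C_j\delta^{-m})^n$ choices of $Z$, $I$ and $(w_i')$. Since $p-m\ge1$, we obtain from (10)

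$$
\mathbb P(\mathcal B)\le\frac{4^mC_0}{N}+\big(C\,4^{6j}C_j\delta^{1/2}\big)^n\le\frac{4^mC_0}{8j}+(C/j)^n.
$$

Together with (12), this proves the lemma. $\square$

### 4.3 Proof of Theorem 6

Define

$$
\Delta(h)=\inf_{\hat x}\mathbb E\min\{1,|x(0)-\hat x|\},
$$

where $\hat x$ ranges over $\mathcal Y_0$-measurable vectors. By stationarity, the set in the theorem is $\{\Delta=0\}$. The infimum is unchanged if $\hat x$ is restricted to bounded continuous functions of finitely many outputs. For each such function the expectation is continuous in $h$. Thus $\Delta$ is upper semicontinuous, and $\{\Delta=0\}$ is a $G_\delta$ set.

Let $h=h_0+g$, $\delta=\delta_j$ and $c(t)=[y(t)]_\delta$. Let $\mu$ be the law of $w(0)$ given $\mathcal F_{-1}$, which does not depend on $g$. By the Cauchy–Schwarz inequality, (7) holds conditionally on $\mathcal F_{-1}$ with $b=1/2$ and

$$
\kappa^2=\delta^{-m}(\mu\otimes\mu)\{|Y(w)-Y(w')|\le\delta\}.
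$$

Average over the matrix $A$ in (11), as in Kaufman's proof of the projection theorem [19]. Splitting into dyadic shells and using (3) gives

$$
\mathbb E_g\kappa^2\le\delta^{-m}\iint\min\Big\{1,\frac{\delta}{|x-x'|}\Big\}^p d\mu\,d\mu\le C\sum_{k\ge0}2^{k(m-p)}\le C. \tag{15}
$$

For fixed $g$, let $q$ be the conditional law of $c(0)$ given its strict past. It is $\mathcal F_{-1}$-measurable. Lemma 2 gives $\mathbb E\ell\le C$, uniformly in $g$ and $j$. By Lemma 5, $\mathbb E\ell^+\le C+4\mathbb E\kappa$.

Apply (8) conditionally on $\mathcal F_{-1}$, with $r=1/j$, to the family

$$
S_\psi=\{(x,Y(w)):\ w\in\psi(Q_j)\},\qquad\psi\in\mathcal K_j.
$$

When $\phi|_{Q_j}\in\mathcal K_j$, take $S=S_\phi$. Then $\beta(1/j)\le\beta_j$. Using (9) and Markov's inequality, we get for every $i\ge1$

$$
\Delta(h)\le\frac2j+\frac{C+4\mathbb E\kappa}{i}+2^{-i/2}\mathbb E\kappa+4^{i+1}\mathbb E\beta_j.
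$$

Average over $g$ and let $j\to\infty$. By (15) and Lemma 7,

$$
\mathbb E_g\Delta(h_0+g)\le C/i+C2^{-i/2}.
$$

Letting $i\to\infty$ shows that $\Delta(h_0+g)=0$ almost surely. The law of $g$ was chosen independently of $h_0$, so the set is prevalent.

If its complement contained a nonempty open set, finitely many translates of that set would cover the support of $g$. Each would have probability zero, which is impossible. Hence the set is dense. $\square$

Taking $x=e$ gives the nonlinear counterpart of the generic minimum phase property of [3].

**Corollary 8.** *Let $e$ be i.i.d. in $\mathbb R^m$, integrable, with bounded density. Let $F(e(t);e(t-1),\dots)\in\mathbb R^p$ be integrable and satisfy (L) and (S), where $p>m$. For $h$ in a prevalent and dense $G_\delta$ set, the process*

$$
y(t)=F(e(t);e(t-1),\dots)+h(e(t))
$$

*generates the same filtration as $e$.*

## 5. Identification by prediction error

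The exceptional set in Theorem 6 depends on the model. For identification we want one output map that serves all candidate dynamics. This is possible when the current noise enters through finitely many parameters.

**Definition 9.** Let $\Theta\subset\mathbb R^n$ be compact and semialgebraic, and let $U\subset\mathbb R^m$ be a compact cube. A *channel* is a map $\varphi:\Theta\times U\to\mathbb R^d$ that is either real analytic near $\Theta\times U$ or Lipschitz and semialgebraic, and that satisfies, for some $\gamma>0$,

$$
|\varphi(\theta,e)-\varphi(\theta,e')|\ge\gamma|e-e'|. \tag{16}
$$

A process is *driven through* $\varphi$ if, for some filtration $\mathcal F_t$,

$$
x(t)=\varphi(\theta(t),e(t)),
$$

where $\theta(t)$ is $\mathcal F_{t-1}$-measurable and $e(t)$ is adapted, with density at most $C_0$ given $\mathcal F_{t-1}$. A *$\delta$-measurement* of $y(t)=h(x(t))$ is an adapted process $c(t)\in\delta\mathbb Z^p$ with $|c(t)-y(t)|\le\delta$.

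The basic example is $x(t)=a(t)+B(t)e(t)$, with $a$ and $B$ bounded and predictable and $B$ uniformly injective. Any adapted measurement with error at most $\delta/2$ becomes a $\delta$-measurement after rounding. Stationarity is not assumed.

**Theorem 10.** *Fix a channel $\varphi$ and integers $p\ge m+1$ and $k\ge4n+2m+3$. For almost every polynomial map $h:\mathbb R^d\to\mathbb R^p$ of degree at most $k$, there are Borel maps $D_\delta$ with the following property.*

*For every process driven through $\varphi$, every $\delta$-measurement and every $\mathcal F_{t-1}$-measurable prediction $q_t$, the estimate $\hat x(t)=D_\delta(q_t,c(t))$ satisfies*

$$
\mathbb E\log^+\frac{|\hat x(t)-x(t)|}{\delta}\le C_1+C_2\Big(\mathbb E\log\frac1{q_t(c(t))}-m\log\frac1\delta\Big). \tag{17}
$$

*The positive constants $C_1,C_2$ depend only on $\varphi$, $h$ and $C_0$.*

*Proof.* Take $h$ as in Lemma A.1 of the appendix, with exponent $\alpha\in(0,1]$. Let $D_\delta$ be the map of Lemma 5 for the family

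$$
S_\theta=\{(x,h(x)):\ x\in\varphi(\theta,U)\},\qquad\theta\in\Theta.
$$

Condition on $\mathcal F_{t-1}$ and take $S=S_{\theta(t)}$. Lemma A.1 and the density bound give

$$
\beta(r)\le C(\delta/r)^\alpha. \tag{18}
$$

To verify (7), let $s=\delta^m\#B\in(0,1]$ and $r=\delta s^{-1/(2m)}$. Discard the noise values in the event defining $\beta(r)$ with $S'=S$. Two remaining values whose outputs lie within $\delta$ of the same grid point have $|x-x'|<r$, and so $|e-e'|<r/\gamma$. Thus

$$
\mathbb P(c(t)\in B\mid\mathcal F_{t-1})\le\beta(r)+C\,\#B\,r^m\le Cs^{\alpha/(2m)}.
$$

For $s>1$ the bound is trivial. Hence (7) holds with $b=\alpha/(2m)$ and a constant $\kappa$.

Now use (8) and (18) with $r=\delta2^{3i/\alpha}$:

$$
\mathbb P\Big(\log\frac{|\hat x(t)-x(t)|}{\delta}\ge\frac{3i}{\alpha}\Big)\le\mathbb P(\ell>i)+C2^{-bi}.
$$

Summing over $i\ge1$ bounds the left side of (17) by $(3/\alpha)(C+\mathbb E\ell^+)$. Finally, $\mathbb E\ell^+\le\mathbb E\ell+2\kappa/b$. $\square$

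**Remark.** The scale $\delta$ is optimal. Given $\mathcal F_{t-1}$, the measurement $c(t)$ takes at most $C\delta^{-m}$ values. Every causal estimator therefore has $\mathbb P(|\hat x(t)-x(t)|\le r)\le C(r/\delta)^m$.

### 5.1 Unknown dynamics

Put $X=\varphi(\Theta\times U)$ and $\zeta=(e,x)$. Suppose that

$$
\theta(t)=\vartheta\big(\zeta(t-1),\zeta(t-2),\dots\big), \tag{19}
$$

where the unknown map $\vartheta:(U\times X)^{\mathbb N}\to\Theta$ satisfies

$$
|\vartheta(\xi)-\vartheta(\xi')|\le\sum_{k\ge1}a_k|\xi_k-\xi_k'|,\qquad\sum_k a_k<\infty. \tag{20}
$$

Let $\mathcal M$ be a class of such maps with common weights $a_k$. Write $\mathcal N(\delta)$ for the size of its smallest $\delta$-net in the supremum norm, which is finite by the Arzelà–Ascoli theorem. Write $L(\delta)$ for the least $L$ with $\sum_{k>L}a_k\le\delta$.

**Theorem 11.** *Let $\varphi$ and $h$ be as in Theorem 10.*

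*(a) There are estimates $\hat x(t)$, computed from $c(1),\dots,c(t)$ and the known quantities $\varphi,h,\mathcal M,\delta,N$, such that*

$$
\frac1N\sum_{t=1}^N\mathbb E\log^+\frac{|\hat x(t)-x(t)|}{\delta}\le C\Big(1+\frac{\log\mathcal N(\delta)+L(\delta)\log(2/\delta)}{N}\Big) \tag{21}
$$

*for every process driven through $\varphi$ with $\vartheta\in\mathcal M$ and every $\delta$-measurement. The constant depends only on $\varphi$, $h$, $C_0$ and $\sum_k a_k$.*

*(b) There is one Borel map $\Psi$, depending only on $\varphi$ and $h$, such that*

$$
x(t)=\Psi\big(y(t),y(t-1),\dots\big)\qquad\text{almost surely}
$$

*for every process driven through $\varphi$ that satisfies (19)–(20) with $\zeta$ stationary and ergodic. Within this class, the law of $y$ determines the law of $x$.*

*Proof.* (a) We count the possible records $(c(1),\dots,c(N))$. Approximate $e(t)$ and $x(t)$ by points of fixed maximal $\delta$-separated subsets of $U$ and $X$. There are $\mathcal N(\delta)$ choices for an approximation of $\vartheta$, and at most $(C/\delta)^{(m+d)L}$ for the $L=L(\delta)$ values of $\zeta$ preceding time one.

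At each later time there are at most $C\delta^{-m}$ choices for the approximation of $e(t)$. Given this and the earlier choices, (20) determines $x(t)$ to within $C\delta$. Only boundedly many choices remain for its approximation and for $c(t)$. The set $\mathcal R$ of possible records therefore satisfies

$$
\log\#\mathcal R\le Nm\log(1/\delta)+CN+\log\mathcal N(\delta)+CL\log(2/\delta).
$$

Let $q_t$ be the conditional law of the $t$th symbol given $c(1),\dots,c(t-1)$, under the uniform distribution on $\mathcal R$. For every possible record,

$$
\sum_{t=1}^N\log\frac1{q_t(c(t))}=\log\#\mathcal R.
$$

Summing (17) proves (21).

(b) Take $c(t)=[y(t)]_\delta$, a finite-valued ergodic process. By the ergodic theorem, the probabilities of all finite words are their frequencies in the strict past. By martingale convergence, the conditional law $q_0$ of $c(0)$ given its strict past is a limit of ratios of these frequencies. Thus $q_0$ is a Borel function of the past, defined without reference to the model.

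The proof of Lemma 2 applies to $f(e;\xi)=\varphi(\vartheta(\xi),e)$. Together with (17), it shows that $\hat x_\delta=D_\delta(q_0,c(0))$ satisfies

$$
\mathbb E\log^+\big(|\hat x_\delta-x(0)|/\delta\big)\le C.
$$

For $\delta_j=2^{-j^2}$, the error exceeds $\sqrt{\delta_j}$ with probability at most $2C/j^2$. By the Borel–Cantelli lemma, $\hat x_{\delta_j}\to x(0)$ almost surely. Define $\Psi$ by this limit, and set it to zero where any of the limits fails to exist. $\square$

Once $N\ge\log\mathcal N(\delta)+L(\delta)\log(2/\delta)$, inequality (21) shows that the expected fraction of times at which the error exceeds $K\delta$ is at most $C/\log K$, for every $K>1$.

## 6. Examples

### 6.1 Example 1 [$m$ outputs do not suffice]

Let $e$ be standard Gaussian white noise in $\mathbb R^m$, and consider

$$
y(t)=e(t)+2e(t-1)+h(e(t)).
$$

We show that $e(t)$ is not $\mathcal Y_t$-measurable for any $h\in\mathcal V$ with Lipschitz constant less than one. This is a nonempty open set, so Theorem 6 fails for $p=m$.

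Write $\mathsf h$ for differential entropy. By stationarity and the chain rule,

$$
\begin{aligned}
\mathsf h\big(y(0)\mid y(-1),\dots,y(-n)\big)&=\mathsf h\big(y(0)\mid y(1),\dots,y(n)\big)\\
&\ge\mathsf h\big(y(0)\mid e(0),\dots,e(n)\big)=\mathsf h(e(0))+m.
\end{aligned}
$$

Letting $n\to\infty$ gives $\mathsf h(y(0)\mid\mathcal Y_{-1})\ge\mathsf h(e(0))+m$. If $y$ and $e$ had the same filtration, then, since $e\mapsto e+h(e)$ is a diffeomorphism,

$$
\mathsf h(y(0)\mid\mathcal Y_{-1})=\mathsf h(e(0))+\mathbb E\log|\det(I+Dh(e(0)))|<\mathsf h(e(0))+m,
$$

a contradiction.

### 6.2 Example 2 [$m+1$ linear sensors do not suffice]

Identify $\mathbb R^4$ with the quaternions. Let $x(t)=x(t-1)u(e(t))$ be stationary and uniform on the unit sphere, where the $u(e(t))$ are independent uniform unit imaginary quaternions parametrized by spherical angles $e(t)$. This is a nondegenerate model with $m=2$.

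Given the past, $x(t)$ is uniform among the unit vectors orthogonal to $x(t-1)$. Hence the law of $x$ is invariant under all orthogonal maps. For any linear $h:\mathbb R^4\to\mathbb R^3$, reflection along a kernel vector preserves both this law and the whole output, but changes $x(0)$ almost surely. No such $h$ determines $x$, although a generic smooth one does by Theorem 6.

### 6.3 Example 3 [An infinite-dimensional state]

Consider a stationary ergodic solution $(e,\xi)$ of

$$
\xi(t)=T(\xi(t-1))+Be(t)
$$

with $\xi$ in a bounded subset of a Hilbert space. Assume that $B$ is injective and that $e(t)\in U$ is independent of the past and has bounded density. Suppose that, on this subset, $T$ is Lipschitz and

$$
\|(I-P)(T\xi-T\xi')\|\le\tfrac12\|\xi-\xi'\|
$$

for some finite-rank orthogonal projection $P$ with $PB=B$. These conditions on $T$ hold for the two-dimensional Navier–Stokes equations on a bounded smooth domain, with bounded kicks in finitely many Stokes modes [20].

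For two trajectories in the bounded set, iteration gives

$$
\|(I-P)(\xi(t)-\xi'(t))\|\le\sum_{k\ge1}2^{-k}\|P(\xi(t-k)-\xi'(t-k))\|.
$$

Thus the past of $x=P\xi$ determines $\xi$, and $x(t)=\theta(t)+Be(t)$ with $\theta(t)$ a Lipschitz function of the past with weights $C2^{-k}$. Extending this function coordinatewise and clipping its values to a cube gives (19)–(20).

By Theorem 11(b), $m+1$ generic polynomial functions of $P\xi$ determine the whole state causally, without knowledge of the noise or of $T$. The degree that we require grows with the rank of $P$. The number of outputs does not.

## 7. Conclusions

For smooth Lipschitz systems with summable memory and nondegenerate noise, one more output than there are noise sources generically gives almost sure causal invertibility, and fewer outputs do not suffice in general. Linearity, finite order and stability are not needed. For a known finite-parameter channel and a known generic polynomial sensor, the logarithmic prediction error also controls the reconstruction error, which permits identification with unknown dynamics.

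The estimators constructed here are not claimed to be computationally efficient. The constants in Section 5 are not explicit, and only a logarithmic moment of the error is controlled. Mean square bounds and efficient algorithms remain open.

## References

[1] W. Cao, G. Picci, A. Lindquist. Identification of low rank vector processes. arXiv:2111.10899, 2021.

[2] W. Cao, A. Lindquist, G. Picci. Modeling of low rank time series. arXiv:2109.11814, 2021.

[3] B. D. O. Anderson, M. Deistler. Properties of zero-free transfer function matrices. *SICE J. Control Meas. Syst. Integr.* 1, 2008.

[4] M. Forni, M. Hallin, M. Lippi, P. Zaffaroni. Dynamic factor models with infinite-dimensional factor spaces: one-sided representations. *J. Econometrics* 185, 2015.

[5] P. Gersing. On the existence of one-sided representations for the generalised dynamic factor model. arXiv:2410.18159, 2024.

[6] F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.

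[7] T. Sauer, J. A. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.

[8] K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity* 33, 2020.

[9] J. Stark, D. S. Broomhead, M. E. Davies, J. Huke. Delay embeddings for forced systems II: stochastic forcing. *J. Nonlinear Sci.* 13, 2003.

[10] M. R. Muldoon, D. S. Broomhead, J. P. Huke, R. Hegger. Delay embedding in the presence of dynamical noise. *Dynam. Stability Systems* 13, 1998.

[11] Y. Gutman, M. Tsukamoto. Embedding minimal dynamical systems into Hilbert cubes. *Invent. Math.* 221, 2020.

[12] Y. Wu, S. Verdú. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory* 56, 2010.

[13] Y. Gutman, A. Śpiewak. Metric mean dimension and analog compression. *IEEE Trans. Inform. Theory* 66, 2020.

[14] R. M. Gray. *Entropy and Information Theory*, 2nd ed. Springer, 2011.

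[15] B. C. Geiger, T. Koch. On the information dimension of stochastic processes. *IEEE Trans. Inform. Theory* 65, 2019.

[16] S. Ar, R. J. Lipton, R. Rubinfeld, M. Sudan. Reconstructing algebraic functions from mixed data. *SIAM J. Comput.* 28, 1998.

[17] B. R. Hunt, T. Sauer, J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[18] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[19] R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.

[20] S. Kuksin, A. Shirikyan. Stochastic dissipative PDEs and Gibbs measures. *Comm. Math. Phys.* 213, 2000.

[21] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[22] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

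## Appendix A. On generic polynomial sensors

All sets and maps below are globally subanalytic. We use the following standard facts [21].

1. Dimension is not increased by taking images or closures. A set fibred over a base of dimension $a$, with fibres of dimension at most $b$, has dimension at most $a+b$. A subset of $\mathbb R^r$ of dimension less than $r$ is Lebesgue null.
2. The members of a globally subanalytic family have a uniformly bounded number of connected components.
3. If $F$ and $G$ are continuous on a compact set and $F=0$ implies $G=0$, then $|G|\le C|F|^\alpha$ for some $\alpha\in(0,1]$ (Łojasiewicz's inequality).

The dimension count in the next proof is in the spirit of [22].

**Lemma A.1.** *Let $\varphi$ be a channel, $p\ge m+1$ and $k\ge4n+2m+3$. For almost every polynomial map $h$ of degree at most $k$, there are $C$ and $\alpha\in(0,1]$ such that, for all $\theta,\theta'\in\Theta$ and $\varepsilon>0$, the set*

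$$
E=\big\{e\in U:\ \exists x'\in\varphi(\theta',U),\ x'\ne x=\varphi(\theta,e),\ |h(x)-h(x')|\le\varepsilon|x-x'|\big\}
$$

*has Lebesgue measure at most $C\varepsilon^\alpha$.*

*Proof.* Put $J=2n+m+2$, so that $k\ge2J-1$. Let $\mathbf u$ be the first coordinate vector of $\mathbb R^m$. For $I\subset\{1,\dots,3J\}$ with $\#I=J$, consider all configurations

$$
x_i=\varphi(\theta,e_0+is\mathbf u),\qquad x_i'=\varphi(\theta',e'_i)\ne x_i,\qquad i\in I,
$$

whose arguments lie in $\Theta\times U$. Write $x_i'=x_i+r_iv_i$ with $r_i>0$ and $|v_i|=1$. Let $\mathcal C$ be the closure of the set of all resulting tuples $(x_i,v_i,r_i)_{i\in I}$, relabelled by $1,\dots,J$. It is compact, and

$$
\dim\mathcal C\le2n+m+1+mJ<pJ.
$$

On $\mathcal C$, define

$$
\Delta_ih=\frac{h(x_i+r_iv_i)-h(x_i)}{r_i},\qquad G=\min_{i\ne l}\min\{|x_i-x_l|,|x_i-x'_l|\}.
$$

At $r_i=0$ we use the polynomial extension $\Delta_ih=Dh(x_i)v_i$.

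We claim that $h\mapsto(\Delta_ih)_{i\le J}$ maps onto $\mathbb R^{pJ}$ wherever $G>0$. Fix $i$. For each $l\ne i$, choose two affine functions that are nonzero at $x_i$ and vanish at $x_l$ and $x'_l$, respectively. Let $P$ be the product of all these functions. Let $\Lambda$ be affine, with $\Lambda(x'_i)=0$ and $D\Lambda\,v_i=1$. Then $P\Lambda$ has degree at most $2J-1$, and

$$
\Delta_i(P\Lambda)=P(x_i)\ne0,\qquad\Delta_l(P\Lambda)=0\quad(l\ne i).
$$

This includes the case $r_l=0$, in which $P$ vanishes to second order at $x_l$. The claim follows.

By fact 1, the pairs consisting of a point of $\mathcal C$ with $G>0$ and a polynomial $h$ with all $\Delta_ih=0$ form a set of smaller dimension than the space of polynomials. Almost every $h$ lies outside its projection. For such $h$, fact 3 gives

$$
G\le C\max_i|\Delta_ih|^\alpha\qquad\text{on }\mathcal C. \tag{A.1}
$$

Suppose that $E$ has measure $\mu>0$. By Fubini's theorem and fact 2, it contains a segment parallel to $\mathbf u$ of length at least $\mu/C$, with $C$ independent of $\theta,\theta',\varepsilon$. Hence it contains a progression $e_0+is\mathbf u$, $1\le i\le3J$, with $s\ge\mu/C$. Choose a witness $x'_i$ for each of its points.

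By (16), the points $x_i$ are $\gamma s$-separated. Each $x'_l$ is therefore at distance less than $\gamma s/2$ from at most one $x_i$. The three-colouring argument of Lemma 7, with loops ignored, selects $J$ indices for which $G\ge\gamma s/2$. At this point of $\mathcal C$, all $|\Delta_ih|\le\varepsilon$. Inequality (A.1) now gives $\mu\le C\varepsilon^\alpha$. $\square$
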